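\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,float,mdframed,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newmdenv[linewidth=2pt,font=\bfseries]{questionbox}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Suf}{Suf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Learning a Stochastic L-System from a Single Sequence of Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
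This paper proves that a stochastic Lindenmayer system can be recovered from one sequence of strings that it generates, without seeing any part of the derivation. We treat non-erasing systems with successors of bounded length, under a growth condition and a non-degeneracy condition that we call memory. Derivations may be arbitrarily ambiguous. The first theorem shows that local statistics determine such a system up to finitely many candidates. The second shows that every system of nearly maximal likelihood is exponentially close, in the number of steps, to one of them. From these we obtain an algorithm, polynomial for a fixed alphabet and length bound, that returns a list of bounded size. One entry has exactly the true productions and nearly the true probabilities. For primitive systems started from one letter, every entry approximates a system equivalent to the true one, and for almost all probabilities the first entry attains the optimal error $N^{-1/2}$, up to logarithmic factors, from $N$ observed symbols. Examples show that neither the memory condition nor the list can be dropped in general.
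\end{abstract}

\section{Introduction}

An L-system rewrites all letters of a string at the same time. Lindenmayer proposed this mechanism as a model of development \cite{lind}, and it has become a standard tool for modelling plants \cite{abop}. In a stochastic context-free L-system (S0L-system), each letter chooses its replacement independently at random, so one system describes a whole population. Building such a model by hand, as Nishida did for the Japanese cypress \cite{nishida}, is slow. This motivates the inference problem: recover the system from the strings that it produced.

Bernard and McQuillan \cite{bm} gave a search heuristic for non-erasing systems with successors of bounded length. In their experiments three sequences were enough to find the productions, and six brought the error in the probabilities to about one percent. Lotfi and McQuillan \cite{lm} described the systems that give one sequence the highest probability, as the solutions of a polynomial optimization problem. They proposed this as a way to learn from positive data and asked for faster algorithms. Neither paper proves that the inferred system resembles the one that generated the data.

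There are reasons to doubt that one sequence can suffice. The letter counts form a branching process \cite{loi}, and Lockhart \cite{lockhart} showed that one trajectory of a Galton--Watson process reveals only the mean, variance and lattice span of the offspring law. The order of the letters must therefore be used. But we are not told which letter produced which substring, and in a string of length $N$ the position of that substring typically fluctuates by $\sqrt N$. A similar difficulty arises in pair hidden Markov models \cite{agm}. Here, in addition, the string being rewritten is itself generated by the unknown system. It has long-range structure, and most words may never occur in it.

We prove that one sequence nevertheless suffices (Theorem~\ref{thm:main}). To our knowledge, this is the first identifiability or consistency theorem for a general class of S0L-systems with hidden derivations. The proof compares the effects of two nearby random choices on the next string. Their interaction factors as a product of noncommutative power series, and this forces any system with the same interactions into a finite set. We then show that the likelihood measures the interactions at nearly the parametric rate.

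Several ingredients come from other areas. Aligning strings through anchors goes back to work on trace reconstruction \cite{hmpw}, and our anchors adapt the block correlation test of Holden, Pemantle, Peres and Zhai \cite{hppz}. Lemma~\ref{lm:balance} is a quantitative relative of the existence of word frequencies for random substitutions \cite{gs}. The link between intertwined and isospectral noncommutative polynomials is studied by Shamovich and Vol\v{c}i\v{c} \cite{sv}. Deriving rates of estimation from tests follows Le Cam \cite{lecam}.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:questions} states the questions, the main theorem and the tools. Sections~\ref{sec:algebra} and~\ref{sec:likelihood} contain the algebraic and the probabilistic halves of the argument. Section~\ref{sec:alg} gives the algorithm and completes the proof.

\section{Preliminaries and Notation}\label{sec:prelim}

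Let $V$ be a finite alphabet. The length of a word $x$ is $|x|$, and $|x|_g$ is the number of occurrences of the nonempty word $g$ as a factor (contiguous substring) of $x$. We write $\R\langle V\rangle$ for the ring of polynomials in the noncommuting letters of $V$, and $\R\langle\langle V\rangle\rangle$ for the ring of formal series. Neither has zero divisors. The coefficient of a word $g$ in a series $f$ is $[g]f$.

\subsection{Stochastic 0L-systems as substitutions}

An S0L-system $G=(V,\omega,P,p)$ has an axiom $\omega\in V^*$, a finite set $P$ of productions $a\to x$, and positive probabilities $p(a\to x)$ that sum to $1$ for each letter $a$. The word $x$ is a \emph{successor} of $a$. Starting from $w_0=\omega$, the word $w_{j+1}$ is obtained by replacing each letter of $w_j$ by an independently chosen successor. We observe only
\[
\theta_m=(w_0,\ldots,w_m),\qquad\text{of size}\qquad N=|w_0|+\cdots+|w_m|.
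\]
We write $x\Rightarrow^k y$ if $G$ can derive $y$ from $x$ in $k$ steps.

Fix $L\ge2$. Let $\cS$ be the set of all systems over $V$ with axiom $\omega$ whose successors have lengths between $1$ and $L$. There are $D=|V|(|V|+\cdots+|V|^L)$ possible productions, so $\cS$ is a product of simplices in $\R^D$. Distances are measured in the maximum norm.

A \emph{substitution} is an algebra endomorphism of $\R\langle V\rangle$ that sends each letter to a polynomial without constant term. We identify $G\in\cS$ with the substitution
\[
\ph(a)=\sum_{a\to x\in P}p(a\to x)\,x .
\]
Throughout, $\ph$ is the true system and $\psi$ is a competitor. The polynomial $\psi(w)$ is the law of the word obtained by rewriting $w$ once with $\psi\in\cS$, and we also write $\psi(w)$ for a random word with this law. The likelihood, summed over all derivations as in \cite{lm}, is
\[
p_\psi(\theta_m)=\prod_{j<m}[w_{j+1}]\psi(w_j).
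\]
As no letter is erased, the law of the first $r$ letters of $\psi(w)$ depends only on the first $r$ letters of $w$. The same holds for the last $r$ letters.

\subsection{Growth and memory}

\begin{df}
The \emph{core} $\cC$ of $G$ is the set of letters $c$ such that every letter of $V$ occurs in some word derived from $c$. For $c,d\in\cC$, let $M_{cd}=\E|\ph(c)|_d$. The system is \emph{growing} if $\omega$ contains a core letter, some power of $M$ is strictly positive, and the Perron eigenvalue $\lambda$ of $M$ exceeds $1$. It is \emph{primitive} if, in addition, $\cC=V$.
\end{df}

Let $|x|_\cC$ be the number of core letters in $x$. Core letters descend only from core letters. \emph{Survival} is the event that every $w_j$ contains one. It has positive probability in a growing system, and is certain in a primitive one. Nothing is assumed about the other letters. They may be constants, such as brackets, or they may multiply faster than the core.

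\begin{df}
A finite family of words $(x_i)$ is \emph{interchangeable} if there are a core letter $c$, an integer $k$ and words $s,s'$ such that $c\Rightarrow^k sx_is'$ for all $i$.
\end{df}

\begin{lm}\label{lm:inter}
Let $G$ be growing, and let $(x_i)$ and $(y_j)$ be interchangeable.
\begin{enumerate}
\item For every large $k$ and every core letter $c$, there are $s,s'$ with $c\Rightarrow^k sx_is'$ for all $i$.
\item There is a word $u$, containing every letter of $V$, such that $(x_iuy_j)$ is interchangeable.
\item There are arbitrarily long $s,s'$ such that $(sx_is')$ is interchangeable.
\end{enumerate}
\end{lm}

\begin{proof}
In any large number of steps, each core letter can derive a word containing any given core letter. This gives Item 1. Since $\lambda>1$, a core letter can derive a word with arbitrarily many core letters. Apply Item 1 to these letters with a common $k$, using the given families and the one-member families consisting of a single letter. This gives Items 2 and 3.
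\end{proof}

\begin{df}\label{df:memory}
A growing system has \emph{memory} if both of the following hold.
\begin{enumerate}
\item For some interchangeable pair $(v_0,v_1)$ and some $r\le\min_i|v_i|$, the first $r$ letters of $\ph(v_0)$ and of $\ph(v_1)$ have different laws.
\item For some interchangeable pair $(v'_0,v'_1)$ and some $r\le\min_i|v'_i|$, the last $r$ letters of $\ph(v'_0)$ and of $\ph(v'_1)$ have different laws.
\end{enumerate}
\end{df}

Thus some random choice must still have an effect one step later when the string is read from the left, and some choice must when it is read from the right. Memory implies $|V|\ge2$. Interchangeability depends only on $P$, and the laws above are polynomial in $p$. So for a fixed $P$, memory holds either for none or for almost all of the growing systems.

\begin{example}\label{ex:plant}
The stochastic plant of \cite[Section 1.7]{abop} has axiom $F$, constant symbols $[\,,\,],+,-$, and productions
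\[
F\to F[+F]F[-F]F,\qquad F\to F[+F]F,\qquad F\to F[-F]F .
\]
Its core is $\{F\}$. The pair $(+,-)$ is interchangeable, so the system is growing and has memory for all positive probabilities.
\end{example}

\section{Main Questions and Mathematical Tools}\label{sec:questions}

Suppose that $\theta_m$ was generated by an unknown system $G\in\cS$.

\begin{questionbox}
Question 1: Does one long sequence determine $G$?
\end{questionbox}

\begin{questionbox}
Question 2: Does maximizing the likelihood recover $G$, and with what accuracy and running time?
\end{questionbox}

Some ambiguity is unavoidable. If $a$ and $b$ occur only in the factor $ab$, a letter that ends all successors of $a$ can be moved to the front of all successors of $b$. We call $H$ \emph{equivalent} to $G$ (along $w_0,w_1,\ldots$) if, for some $j$, the two systems started from $w_j$ give the same probability to every finite sequence of words. After step $j$, the data carry no evidence for one over the other.

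\begin{thm}\label{thm:main}
Let $G\in\cS$ be growing and have memory. Given $V$, $L$ and $\theta_m$, Algorithm~\ref{alg} returns a list of systems in time $N^{D+O(1)}$. There are constants $\gamma,C>0$ such that, almost surely on survival, the following hold for all large $m$.
\begin{enumerate}
\item[(a)] The length of the list is bounded in terms of $V$ and $L$ only. One entry has exactly the productions of $G$ and is within $\lambda^{-\gamma m}$ of $G$.
\item[(b)] Suppose that the axiom is a core letter, and that every successor of a core letter begins and ends with a core letter. Then every entry is within $\lambda^{-\gamma m}$ of a system equivalent to $G$.
\item[(c)] For each $P$, and all $p$ outside a set of Lebesgue measure zero, the bound in (a) improves to $m^C\lambda^{-m/2}$. So does the bound in (b) for the first entry.
\end{enumerate}
\end{thm}

Since $N=O(L^m)$, all these errors are at most a negative power of $N$. Part (b) covers Example~\ref{ex:plant}, and every primitive system with memory and a one-letter axiom. In these cases $N$ has order $\lambda^m$, and the bound in (c) is $N^{-1/2}(\log N)^{O(1)}$. This is optimal up to the logarithm, even if the derivation is visible. Indeed, moving probability $\delta$ between two productions of a core letter changes the law of the whole derivation by $O(\lambda^m\delta^2)$ in relative entropy.

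Three examples explain the form of the theorem.

\begin{example}[Memory cannot be dropped]
Over one letter, an S0L-system is a Galton--Watson process, and equivalent systems are equal. By \cite{lockhart}, two offspring laws with the same mean, variance and lattice cannot be told apart with certainty from one trajectory. So no algorithm achieves (b) for all growing systems.
\end{example}

\begin{example}[The list cannot be dropped]
Take axiom $A$. Let $F\to F$ and $F\to FF$ each have probability $1/2$, and let $A\to F^iAAF^j$ with independent $i,j\in\{0,1\}$. Let the means of $(i,j)$ be $(1/2,2/3)$ in $G$ and $(2/3,1/2)$ in $H$. The pairs $(AA,FAA)$ and $(AA,AAF)$ show that both systems have memory. They rewrite a word in the same way, except for the lengths of its initial and final runs of $F$. These lengths have different means, so $G$ and $H$ are not equivalent. However, if the two runs have lengths $s,t\ge1$, the two laws are at total variation distance $O(s^{-1/2}+t^{-1/2})$, and they always have the same support. As $s$ and $t$ grow exponentially, the two sequences can be coupled to agree forever with positive probability.
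\end{example}

\begin{example}[The unrestricted optimum memorizes the data]
The optimization in \cite{lm} allows all successors. Give probability $1/N$ to each production that replaces the first letter of $w_j$ by all of $w_{j+1}$, and give the remaining probability to erasing. This system has likelihood at least $N^{-m}(1-m/N)^N=e^{-O(m^2)}$ on data from Example~\ref{ex:plant}. The true derivation there is unique, because the new brackets are the innermost ones, so the true likelihood is at most $e^{-c3^m}$ for some $c>0$. By Theorem~\ref{thm:lik}(i) below, no member of $\cS$ is an unrestricted optimum for large $m$.
\end{example}

Besides standard probability inequalities, we use the following published results.

\medskip\noindent\textbf{Branching processes} \cite{ks}. In a growing system, $\lambda^{-j}|w_j|_\cC$ converges almost surely to a finite limit, which is almost surely positive on survival.

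\medskip\noindent\textbf{Algebraic geometry.} A bounded complex algebraic set is finite. For a real polynomial map $F$ on a polytope, we use four facts from \cite{bcr}. The finite fibres of $F$ have uniformly bounded size. For each nonempty fibre there are $C,\gamma>0$ with $\dist(x,F^{-1}(y))\le C\|F(x)-y\|^\gamma$ (\L ojasiewicz's inequality). The points where the derivative has rank less than $d$ are mapped onto a semialgebraic set of dimension less than $d$. If $F$ is finite-to-one on a semialgebraic set, it preserves the dimension of that set.

\medskip\noindent\textbf{Generic matrices} \cite{rowen}. Let $|V|\ge2$, and let $X=(X_a)_{a\in V}$ be $n\times n$ matrices whose entries are independent commuting variables. A nonzero noncommutative polynomial does not vanish at $X$ when $n$ is large. By Amitsur's theorem, the real or complex algebra generated by the $X_a$ has no zero divisors, and its ring of central quotients is a division algebra of dimension $n^2$ over its centre. This division algebra spans all $n\times n$ matrices over the rational functions in the entries.

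\medskip
Write $\mathbb D_n$ for the real division algebra just described, and $\mathbb F_n$ for the fraction field of the real formal power series in the entries of $X$. Every $f\in\R\langle\langle V\rangle\rangle$ has a value $f(X)$, which is a matrix over $\mathbb F_n$.

\begin{lm}\label{lm:generic}
Let $f,g$ be nonzero series, and let $n$ range over the primes.
\begin{enumerate}
\item The matrix $f(X)$ is invertible for all large $n$.
\item If $f(X)=\kappa_ng(X)$ with $\kappa_n\in\mathbb F_n$ for all large $n$, then $f=\kappa g$ for a real $\kappa$.
\item A matrix over $\mathbb F_n$ that commutes with two noncommuting elements of $\mathbb D_n$ is scalar.
\end{enumerate}
\end{lm}

\begin{proof}
For large $n$, the lowest homogeneous part of $f$ has an invertible value. Its determinant is the lowest part of $\det f(X)$, which proves Item 1. For Item 2, take a new letter $y$. The series $fyg-gyf$ vanishes on generic matrices of all large prime sizes, so it is zero. Hence $[u]f\cdot[v]g=[u]g\cdot[v]f$ for all $u,v\in V^*$.

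For Item 3, let $Z$ be the centre of $\mathbb D_n$. A $Z$-subalgebra is a division algebra, so its dimension is $1$, $n$ or $n^2$. A noncentral element therefore generates a maximal subfield, of dimension $n$. Two noncommuting elements generate $\mathbb D_n$, which spans all matrices.
\end{proof}

\section{Determining the System from Local Statistics}\label{sec:algebra}

From now on $G$ is growing and has memory, and $v_i,v_i'$ are the words of Definition~\ref{df:memory}. We first define the statistics that identify $G$.

\begin{df}
A \emph{probe} $\pi$ consists of a nonempty word $g$, called its \emph{pattern}, and an interchangeable family $x_{ij}=s\,y_i\,u\,y'_j\,s'$, where $i,j\in\{0,1\}$ and $|s|,|s'|\ge|g|$. Its value at $\psi\in\cS$ is
\[
F_\pi(\psi)=\sum_{i,j}(-1)^{i+j}\,\E|\psi(x_{ij})|_g .
\]
\end{df}

The set of probes depends only on $P$, and each $F_\pi$ is a polynomial in $\psi$. The value does not change if fixed words are attached to both sides of $\psi(x_{ij})$. Indeed, a new occurrence of $g$ involves only the first or last $|g|$ letters of $\psi(x_{ij})$, whose laws do not depend on $i,j$.

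For a word $x$, let $\Pre x$ and $\Suf x$ be the sums of its nonempty prefixes and of its nonempty suffixes. Extend both maps linearly. Then $[y]\Pre\psi(x)$ is the probability that $\psi(x)$ begins with the nonempty word $y$. This description also defines a series $\Pre\psi(x)$ when $x$ is infinite to the right, and similarly $\Suf\psi(x)$ when $x$ is infinite to the left.

\begin{lm}\label{lm:factor}
Let $(x_l)$ be interchangeable. There are series $S_\psi,T_\psi$ without constant terms, for $\psi\in\cS$, such that $S_\ph,T_\ph\ne0$ and the following holds. For each $l$ and each nonempty $g$, some probe $\pi$ with pattern $g$ satisfies
\[
F_\pi(\psi)=[g]\,S_\psi\,\psi(x_l)\,T_\psi\qquad\text{for all }\psi\in\cS .
\]
\end{lm}

\begin{proof}
For any words $x,y,z$,
\[
|xyz|_g=|xy|_g+|yz|_g-|y|_g+[g]\,(\Suf x)\,y\,(\Pre z),
\]
since the last term counts the occurrences that start in $x$ and end in $z$. The first three terms cancel in the alternating sum that defines $F_\pi$. Therefore
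\begin{equation}\label{eq:product}
F_\pi(\psi)=[g]\,\Suf\bigl(\psi(sy_0)-\psi(sy_1)\bigr)\,\psi(u)\,\Pre\bigl(\psi(y_0's')-\psi(y_1's')\bigr).
\end{equation}
By Lemma~\ref{lm:inter}, there are fixed words $u,u'$, and words $s_r,s'_r$ of length at least $r$, such that $(s_rv'_iux_lu'v_js'_r)_{i,j,l}$ is interchangeable for each $r$. Along a subsequence, the suffixes of $s_r$ converge to a left-infinite word $s$, and the prefixes of $s_r'$ to a right-infinite word $s'$. Put
\begin{align*}
S_\psi&=\bigl(\Suf\psi(sv'_0)-\Suf\psi(sv'_1)\bigr)\psi(u),\\
T_\psi&=\psi(u')\bigl(\Pre\psi(v_0s')-\Pre\psi(v_1s')\bigr).
\end{align*}
Memory gives $S_\ph,T_\ph\neq0$. The coefficient of $g$ in $S_\psi\psi(x_l)T_\psi$ depends on only $|g|$ letters of each of $s$ and $s'$. So \eqref{eq:product}, with $r$ far enough along the subsequence, proves the claim.
\end{proof}

Call a substitution $\psi$ \emph{conjugate} to $\ph$ if, for every interchangeable family $(x_l)$, there are nonzero series $S,T,S',T'$ with
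\begin{equation}\label{eq:conj}
S\,\ph(x_l)\,T=S'\,\psi(x_l)\,T'\qquad\text{for all }l.
\end{equation}
On generic matrices of large size this reads $\psi(x_l)=\alpha\ph(x_l)\beta$, where $\alpha=S'^{-1}S$ and $\beta=TT'^{-1}$. Here and below we omit the argument $X$. Since $\psi(x_l)\ne0$, the image under $\psi$ of each factor of $x_l$ is invertible too. The next lemma controls $\alpha$ and $\beta$.

\begin{lm}\label{lm:marker}
There is an interchangeable family $\cM$ with the following property for all large primes $n$. If matrices $A,B$ over $\mathbb F_n$ satisfy $A\ph(x)=\ph(x)B$ for all $x\in\cM$, then $A=B$ is scalar.
\end{lm}

\begin{proof}
Choose $u$ so that $\cM=(v_iuv_j)_{i,j}$ is interchangeable, and put $Q_i=\ph(v_iu)$. By memory, random words with laws $Q_0Q_1$ and $Q_1Q_0$ have differently distributed prefixes. So $Q_0$ and $Q_1$ do not commute, either as polynomials or, for large $n$, in $\mathbb D_n$. Thus $Q_0$ does not commute with
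\[
t=Q_1Q_0^{-1}=\ph(v_1)\ph(v_0)^{-1}.
\]
The matrix $A$ commutes with $\ph(x)\ph(x')^{-1}$ for all $x,x'\in\cM$. These ratios include
\[
\ph(v_1uv_0)\ph(v_0uv_0)^{-1}=t\quad\text{and}\quad \ph(v_0uv_1)\ph(v_0uv_0)^{-1}=Q_0tQ_0^{-1}.
\]
By Lemma~\ref{lm:generic}, it is enough to show that these two do not commute.

Suppose that they do. Then $Q_0tQ_0^{-1}$ lies in the maximal subfield $Z(t)$, so conjugation by $Q_0$ is an automorphism of $Z(t)$ over $Z$. Its order divides $[Z(t):Z]=n$. Hence $Q_0^n$ commutes with both $t$ and $Q_0$, and is scalar. Now specialize every $X_a$ to $\mathrm{diag}(1,0,\ldots,0)$. The polynomial $Q_0$ has no constant term and its coefficients sum to $1$, so $Q_0^n$ takes this same value. It is not scalar, a contradiction.
\end{proof}

\begin{lm}\label{lm:loop}
There is a word $\ell$, containing every letter, with the following property. For each substitution $\psi$ conjugate to $\ph$, there is a real $\kappa\ne0$ such that
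\begin{equation}\label{eq:trace}
\tr\bigl(\psi(\ell)^j\bigr)=\kappa^j\tr\bigl(\ph(\ell)^j\bigr)\qquad(j\ge1)
\end{equation}
whenever the letters are replaced by complex square matrices of any common size.
\end{lm}

\begin{proof}
Choose $e$, containing every letter, so that $(xex')_{x,x'\in\cM}$ is interchangeable. Fix $x_0\in\cM$ and put $\ell=x_0e$. Apply \eqref{eq:conj} to this family, so that $\psi(xex')=\alpha\ph(xex')\beta$ for all large primes $n$. Setting first $x'=x_0$ and then $x=x_0$ gives
\[
\psi(x)=\alpha\ph(x)\beta_1\quad\text{and}\quad\psi(x)=\alpha_1\ph(x)\beta\qquad(x\in\cM),
\]
where $\beta_1=\ph(ex_0)\beta\psi(ex_0)^{-1}$ and $\alpha_1=\psi(\ell)^{-1}\alpha\ph(\ell)$. By Lemma~\ref{lm:marker}, $\alpha_1^{-1}\alpha$ is a nonzero scalar $\kappa_n$. It follows that
\[
\psi(\ell)=\kappa_n\,\alpha\ph(\ell)\alpha^{-1}\quad\text{and}\quad S\ph(x_0)T=\kappa_nS'\psi(x_0)T'.
\]
By the second equation and Lemma~\ref{lm:generic}, $\kappa_n$ equals one real constant $\kappa$ for all large $n$. The first then gives \eqref{eq:trace} as a polynomial identity in the entries of $X$. Smaller matrices can be padded with zeros.
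\end{proof}

\begin{thm}\label{thm:finite}
The set
\[
\cK=\{\psi\in\cS: F_\pi(\psi)=F_\pi(\ph)\text{ for every probe }\pi\}
\]
is finite, and its members are conjugate to $\ph$.
\end{thm}

\begin{proof}
Conjugacy follows from Lemma~\ref{lm:factor}. So each $\psi\in\cK$ satisfies \eqref{eq:trace}, and replacing every letter by $1$ shows that $\kappa=1$.

Consider all tuples $(\psi(a))_{a\in V}$ of \emph{complex} polynomials of degree at most $L$, without constant terms and with coefficient sums $1$, that satisfy \eqref{eq:trace} with $\kappa=1$. They form a complex algebraic set containing $\cK$. It suffices to show that this set is bounded.

Suppose that $(\psi_r)$ is a sequence in it that tends to infinity. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients, so $\|\psi_r(a)\|_1\ge1$ for every $a$. Along a subsequence, each $\psi_r(a)/\|\psi_r(a)\|_1$ converges to a nonzero polynomial $\chi(a)$. Then
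\[
0\ne\chi(\ell)=\lim_r\frac{\psi_r(\ell)}{\prod_a\|\psi_r(a)\|_1^{|\ell|_a}} .
\]
The denominator tends to infinity because $\ell$ contains every letter. By \eqref{eq:trace}, all powers of $\chi(\ell)$ have trace zero on all matrices. Thus $\chi(\ell)$ is nilpotent on generic matrices of every size, which contradicts Amitsur's theorem.
\end{proof}

Apply Hilbert's basis theorem to the polynomials $F_\pi(\psi)-F_\pi(\psi')$ in two sets of variables. It gives a finite tuple $F$ of probe values, depending only on $P$, such that
\begin{equation}\label{eq:fibre}
\cK=\{\psi\in\cS:F(\psi)=F(\ph)\}.
\end{equation}
There are finitely many choices of $P$, so $|\cK|$ is bounded in terms of $V$ and $L$.

\begin{cor}\label{cor:signal}
Some probe $\pi_0$ has $F_{\pi_0}(\ph)>0$ and a pattern containing a core letter.
\end{cor}

\begin{proof}
Exchanging $y_0$ and $y_1$ changes the sign of a probe. So if the claim fails, all probes with such patterns vanish at $\ph$. Let $\varpi$ be the homomorphism of series that sends core letters to $0$ and fixes the other letters. By Lemma~\ref{lm:factor}, $\varpi$ fixes each nonzero series $S_\ph\ph(x_l)T_\ph$. Hence $\varpi\ph$ is conjugate to $\ph$. In \eqref{eq:trace} with $\psi=\varpi\ph$ and $j=1$, replace core letters by a number $z$ and the other letters by $1$. The left side does not depend on $z$. The right side does, because $\ph(\ell)$ has nonnegative coefficients and includes a word with a core letter. This is a contradiction.
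\end{proof}

\section{Determining the Systems of High Likelihood}\label{sec:likelihood}

We now show that a system with a wrong probe value has very small likelihood. To do so, we construct a test between it and $\ph$ from the last step of the sequence. The test is only a device in the proof. It may therefore use both systems, and also the hidden history of $w_{m-1}$.

Fix a probe $\pi$. By Lemma~\ref{lm:inter}, there are $K$ and $0<q<1$ such that each core letter $c$ derives each of four words $s_cx_{ij}s'_c$ in $K$ steps with probability at least $q$. We can therefore generate its $K$-step descendant as follows. With probability $q$, choose $(i,j)$ uniformly, use $s_cx_{ij}s'_c$, and set $\xi=(-1)^{i+j}$. Otherwise, draw from the residual distribution and set $\xi=0$. We call this \emph{marking} $c$ with $\pi$. It does not change the law of the descendant. If $\psi$ then rewrites the descendant to $Y$, we have, for all fixed words $t,t'$,
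\begin{equation}\label{eq:mark}
\E\bigl[\xi\,|tYt'|_g\bigr]=\tfrac q4F_\pi(\psi),\qquad \E\bigl[\xi\,|tYt'|_\cC\bigr]=0 .
\end{equation}
The second equation holds because $|\cdot|_\cC$ is additive under concatenation.

In the next two lemmas, $g$ is the pattern of the probe $\pi_0$ of Corollary~\ref{cor:signal}. Put $e_t(y)=1$ if the $t$-th core letter of $y$ is the first core letter of an occurrence of $g$, and $e_t(y)=0$ otherwise. For an interval $I$ of positive integers, let
\[
Z_\nu(y;I)=\sum_{t\in I,\ t\le|y|_\cC}\bigl(e_t(y)-\nu\bigr).
\]

\begin{lm}\label{lm:balance}
There is $\eta\in(0,1/3]$ with the following property. Let $Y$ be derived from a core letter in $k+1$ steps, and let $h$ be an integer with $\lambda^{k/4}\le h\le\lambda^k$. For some nonrandom $\nu\in[0,1]$, with probability tending to $1$ as $k\to\infty$, we have $Z_\nu(Y;I)=O(h^{1-\eta})$ uniformly over intervals $I$ of length at most $h$.
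\end{lm}

\begin{proof}
Put $r=\lfloor\log h/(20\log L)\rfloor$. Let $n_r(c)$ and $f_r(c)$ be the expected numbers of core letters and of occurrences of $g$ in the $r$-step descendant of $c\in\cC$. Then $f_r(c)\le n_r(c)$. By the Perron--Frobenius theorem, $(M^r)_{cd}=\lambda^r(a_cb_d+O(\rho^r))$ for positive vectors $a,b$ and some $\rho\in[1/\lambda,1)$. Define $\nu$ by $\sum_db_d(f_r(d)-\nu n_r(d))=0$. Split $2r$ steps into two halves. For each core letter at the halfway point, at most $2|g|$ occurrences of $g$ have their first core letter in its descendant without lying inside that descendant. Hence
\begin{equation}\label{eq:tile}
f_{2r}(c)-\nu n_{2r}(c)=\sum_d(M^r)_{cd}\bigl(f_r(d)-\nu n_r(d)+O(1)\bigr)=O(\rho^r\lambda^{2r}),
\end{equation}
while $n_{2r}(c)$ has order $\lambda^{2r}$.

Condition on the word $2r$ steps before $Y$, and call the descendants in $Y$ of its core letters \emph{tiles}. The tiles are independent, have length at most $L^{2r}\le h^{1/10}$, and contain all core letters of $Y$. For a run of at most $h$ consecutive tiles, consider the sums of $|\cdot|_\cC$ and of $|\cdot|_g$ over the tiles. By Hoeffding's inequality, both are within $h^{2/3}$ of their means, except with probability $4\exp(-2h^{2/15})$. There are at most $hL^{k+1}$ such runs. So this holds for all of them with probability tending to $1$.

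On that event, take a run containing at most $h$ core letters. It has fewer than $h$ tiles, since $h$ tiles have at least $3h$ core letters in expectation for large $k$. Its expected number of core letters is therefore at most $2h$, so it has $O(h\lambda^{-2r})$ tiles. By \eqref{eq:tile}, it contributes $O(h\rho^r+h^{2/3})$ to $Z_\nu$, including the occurrences that cross the ends of tiles. An interval $I$ consists of such a run and at most two partial tiles. As $\rho^r$ is bounded by a constant times a negative power of $h$, the lemma follows.
\end{proof}

The next lemma lets us find the descendant of one letter inside a much longer string.

\begin{lm}\label{lm:finger}
There are $c_0,\epsilon>0$ with the following property for all large $k$. The $k$-step descendant of a core letter can be generated together with a random set $\Phi$ of nonempty words of length at most $L^{k+1}$, such that:
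\begin{enumerate}
\item $\Pr(y\in\Phi)\le\exp(-\lambda^{\epsilon k})$ for every fixed word $y$;
\item $\Pr(Y\in\Phi)\ge c_0$, where $Y$ is the descendant after one further step of $\ph$, taken with fresh randomness.
\end{enumerate}
\end{lm}

\begin{proof}
Put $B=\lambda^{k/2}$ and
\[
J=\lfloor B^{\eta/4}\rfloor,\qquad\Delta=\lfloor B^{1-\eta/4}\rfloor,\qquad h=\lceil B^{1/2+\eta/4}\rceil .
\]
Then $h^{1-\eta}=o(\sqrt\Delta)$. Take $\nu$ from Lemma~\ref{lm:balance}, and $K,q$ from the marking with $\pi_0$. Let $z$ be the descendant after $k-K$ steps. By \cite{ks}, $|z|_\cC\ge B$ with probability at least some constant $2c_0>0$. If this fails, put $\Phi=\emptyset$. Otherwise condition on $z$ and mark all its core letters with $\pi_0$.

Divide the first $J\Delta$ core letters of $z$ into $J$ consecutive groups of size $\Delta$. Let $U_i$ be the sum of the marks in group $i$. Let $(\tau_{i-1},\tau_i]$ index the core letters of $Y$ that descend from this group, and put $t_i=\lfloor\E\tau_i\rfloor$. With $\mu_i=\E Z_\nu(Y;(\tau_{i-1},\tau_i])$, define
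\[
Z_i^*=Z_\nu(Y;(\tau_{i-1},\tau_i])-\mu_i,\qquad Z_i(y)=Z_\nu(y;(t_{i-1},t_i])-\mu_i .
\]
The function $Z_i(\cdot)$ depends on $z$, but not on the marks.

The variable $Z_i^*$ is a sum of $\Delta$ bounded centred terms, one for each letter of the group. Each term depends only on the descendants of the letters of $z$ within distance $|g|$ of that letter. Consequently $\E(Z_i^*)^2\le C_1\Delta$ for a constant $C_1>0$, and the fourth moments of $U_i$ and $Z_i^*$ are $O(\Delta^2)$. Also, the pairs $(U_i,Z_i^*)$ of nonadjacent groups are independent. A mark at distance more than $|g|$ from the ends of its group has the same covariance with $Z_i^*$ as with $|Y|_g-\nu|Y|_\cC$. So \eqref{eq:mark} gives
\[
\E[U_iZ_i^*]=\sigma\Delta+O(1),\qquad \sigma=qF_{\pi_0}(\ph)/4>0 .
\]
Each of the three sums below has variance $O(J\Delta^2)$. By Chebyshev's inequality, with probability tending to $1$ uniformly in $z$,
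\begin{equation}\label{eq:ideal}
\sum_iU_iZ_i^*\ge\tfrac34\sigma J\Delta,\qquad\sum_i(Z_i^*)^2\le2C_1J\Delta,\qquad\sum_iU_i^2\le2J\Delta .
\end{equation}

Let $\Phi$ consist of the nonempty words $y$ of length at most $L^{k+1}$ with
\[
\sum_iU_iZ_i(y)\ge\tfrac12\sigma J\Delta\qquad\text{and}\qquad\sum_iZ_i(y)^2\le3C_1J\Delta .
\]
For fixed $y$ and $z$, the second condition is not random. If it holds, the first sum is a linear form in the independent symmetric marks, whose squared coefficients sum to at most $3C_1J\Delta^2$. Hoeffding's inequality gives $\Pr(y\in\Phi)\le\exp(-\sigma^2J/(24C_1))$. This proves Item 1 with $\epsilon=\eta/9$.

By Kolmogorov's inequality, $\max_i|\tau_i-t_i|\le h$ except with probability $O(B/h^2)=o(1)$. When this and the conclusion of Lemma~\ref{lm:balance} hold,
\[
\max_i|Z_i(Y)-Z_i^*|=O(h^{1-\eta})=o(\sqrt\Delta).
\]
Together with \eqref{eq:ideal} and the Cauchy--Schwarz inequality, this gives $Y\in\Phi$. Averaging over $z$, we obtain $\Pr(Y\in\Phi)\ge2c_0-o(1)$.
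\end{proof}

\begin{lm}\label{lm:test}
Let $\pi$ be any probe. There are a constant $C$ and events $\mathcal R_m$, which almost surely on survival hold for all large $m$, with the following property. For all large $m$ and every $\psi\in\cS$ with $|F_\pi(\psi)-F_\pi(\ph)|\ge m^C\lambda^{-m/2}$,
\[
\Pr\Bigl(\mathcal R_m\text{ and }[w_m]\psi(w_{m-1})\ge e^{-m^3}[w_m]\ph(w_{m-1})\Bigr)\le e^{-m^3}.
\]
\end{lm}

\begin{proof}
Now $g$ and $K$ refer to $\pi$. Let $k=O(\log m)$ be the least integer with $\lambda^{\epsilon k}\ge m^5$. Put $R=L^{k+1}=m^{O(1)}$, $z=w_{m-1-k}$ and $\delta=m^C\lambda^{-m/2}$.

\emph{Segments.} Let $\mathcal R_m$ be the event that $z$ has $n=\lceil\lambda^m/m^{C_2}\rceil$ disjoint factors, each of length at most $m^{C_2}$ and with at least $4R+3$ core letters. We check that this eventually holds if $C_2$ is a large constant. Let $k'=O(\log m)$ be least with $\lambda^{k'}\ge4(4R+3)$. By \cite{ks}, almost surely on survival, the word $k'$ steps before $z$ eventually has at most $2\lambda^{-k'}|z|_\cC$ core letters. Those with fewer than $4R+3$ core descendants in $z$ account for at most half of $|z|_\cC$. So at least $|z|_\cC/(2L^{k'})$ of them have $4R+3$ or more. Their descendants, of length at most $L^{k'}=m^{O(1)}$, are the required factors.

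Condition on a word $z$ satisfying $\mathcal R_m$, and fix $n$ such factors, called \emph{segments}. In each, the core letters numbered $R+1$ and $3R+3$ are the left and right \emph{anchors}, and number $2R+2$ is the \emph{site}. Generate $w_{m-1}$ from $z$ as follows. For each anchor, generate its descendant together with a set $\Phi$ from Lemma~\ref{lm:finger}. For the site of segment $i$, take $k-K$ steps and mark the first core letter obtained with $\pi$. Call this mark $\xi_i$, with $\xi_i=0$ if there is no core letter. Then $\Pr(\xi_i\ne0)\ge c_1$ for a constant $c_1>0$. Generate all other descendants as usual. Finally, rewrite $w_{m-1}$ to $w_m$ with $\chi\in\{\ph,\psi\}$, and denote the resulting law by $\Pr_\chi$.

\emph{The statistic.} A \emph{match} for an anchor is an occurrence in $w_m$ of a word from its set $\Phi$. Order matches by starting point and then by length. Let $I_i$ indicate that both anchors of segment $i$ have a match. If $I_i=1$, let $\Gamma_i$ count the occurrences of $g$ from the start of the first left match to the end of the first right match. Put $\Gamma_i=0$ if this range is empty or $I_i=0$. Define
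\[
W=\sum_iI_i|\xi_i|,\qquad T(\chi)=\sum_iI_i\bigl(\xi_i\Gamma_i-\tfrac14|\xi_i|F_\pi(\chi)\bigr).
\]

A match is \emph{stray} if it is disjoint from the descendant of its anchor. The parts of $w_m$ to the left and right of that descendant are independent of the anchor's set $\Phi$. There are $e^{O(m)}$ anchors and factors. So under either law, a stray match exists with probability at most $e^{O(m)-m^5}$.

Define $I_i^\circ,\Gamma_i^\circ,W^\circ,T^\circ$ in the same way, but ignoring stray matches. A match has length at most $R$. At least $R$ letters of $z$ separate each anchor from the site and from the ends of its segment, and no letter is erased. This has two consequences. First, $(\xi_i,I_i^\circ,\Gamma_i^\circ)$ depends only on the randomness in segment $i$. These triples are therefore independent, and $\Gamma_i^\circ\le m^{C_2}R$. Second, $I_i^\circ$ does not depend on the descendant of the site. When $I_i^\circ=1$, the word in which $\Gamma_i^\circ$ counts consists of that descendant, surrounded by two words that do not depend on it. Conditioning on everything except the mark and the descendants of the marked letter, \eqref{eq:mark} shows that each term of $T^\circ(\chi)$ has mean zero under $\Pr_\chi$.

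Put $c_2=c_0^2c_1/2$. The terms of $T^\circ(\chi)$ are bounded by $m^{O(1)}$, uniformly in $\chi$. So for a large enough $C$, Hoeffding's inequality gives
\[
\Pr\nolimits_\chi\bigl(|T^\circ(\chi)|\ge c_2n\delta/8\bigr)\le2\exp\bigl(-n\delta^2/m^{O(1)}\bigr)\le e^{-m^5}.
\]
Under $\Pr_\ph$, each $I_i^\circ|\xi_i|$ has mean at least $2c_2$. Hence $\Pr_\ph(W^\circ<c_2n)\le e^{-m^5}$.

\emph{The test.} Let $E$ be the event that $W\ge c_2n$ and $|T(\ph)|\le W\delta/8$. The bounds above give $\Pr_\ph(E^c)\le e^{-m^4}$. Since $|T(\psi)-T(\ph)|\ge W\delta/4$, the event $E$ implies $|T(\psi)|\ge c_2n\delta/8$. So $\Pr_\psi(E)\le e^{-m^4}$ as well.

The two laws differ only in the last step. Thus each outcome in the event of the lemma has $\Pr_\ph$-probability at most $e^{m^3}$ times its $\Pr_\psi$-probability. That event has probability at most $\Pr_\ph(E^c)+e^{m^3}\Pr_\psi(E)\le e^{-m^3}$. Averaging over $z$ finishes the proof.
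\end{proof}

Let $\cS_N$ be the set of systems in $\cS$ whose probabilities are multiples of $1/N$. For $N\ge2D$, round $\psi\in\cS$ to $\tilde\psi\in\cS_N$ as follows. Replace each probability $t$ by $\lceil(N-D)t\rceil/N$, and for each letter give the missing mass to one of its existing productions. The set of productions does not change, and each probability retains at least a fraction $1-D/N$ of its value. A derivation of $\theta_m$ applies at most $N$ productions. Therefore
\begin{equation}\label{eq:round}
\|\tilde\psi-\psi\|\le D/N,\qquad p_{\tilde\psi}(\theta_m)\ge e^{-2D}p_\psi(\theta_m).
\end{equation}

\begin{thm}\label{thm:lik}
There are $C,\gamma>0$ such that, almost surely on survival, the following hold for all large $m$ and all $\psi\in\cS$.
\begin{enumerate}
\item[(i)] $p_\psi(\theta_m)\le e^{m^2/2}p_\ph(\theta_m)$.
\item[(ii)] If $p_\psi(\theta_m)\ge e^{-2m^2}p_\ph(\theta_m)$, then
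\[
\|F(\psi)-F(\ph)\|\le m^C\lambda^{-m/2}\quad\text{and}\quad\dist(\psi,\cK)\le\lambda^{-\gamma m}.
\]
\end{enumerate}
In particular, (ii) applies to every maximizer of the likelihood over $\cS$.
\end{thm}

\begin{proof}
Since $N\le|\omega|L^{m+1}$, the grid $\cS_N$ lies in a nonrandom set of $e^{O(m)}$ systems. For each of them, the likelihood ratios against $\ph$ at $\theta_{m-1}$ and at $\theta_m$ have expectation at most $1$. By Markov's inequality and the Borel--Cantelli lemma, all these ratios are eventually at most $e^{m^2/3}$. With \eqref{eq:round}, this proves (i).

If $\psi$ is as in (ii), the ratio of $\tilde\psi$ at $\theta_m$ is at least $e^{-2m^2-2D}$. So its ratio for the last step alone is at least $e^{-m^3}$. Apply Lemma~\ref{lm:test} to the finitely many probes in $F$ and the $e^{O(m)}$ possible grid points, and use the Borel--Cantelli lemma again. Eventually $\|F(\tilde\psi)-F(\ph)\|\le m^C\lambda^{-m/2}$. The map $F$ is Lipschitz on $\cS$, and $1/N=O(\lambda^{-m})$ on survival, so the same bound holds for $\psi$ after increasing $C$. The bound on the distance follows from \eqref{eq:fibre} and \L ojasiewicz's inequality.
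\end{proof}

\section{Algorithm}\label{sec:alg}

Probes see only the interior of a string, and members of $\cK$ may behave differently at its ends. The algorithm checks the ends directly. A system $\psi$ passes the \emph{prefix test} if the following holds for all $r\le\log m$ and all $x,y\in V^r$ such that $x$ begins at least $\sqrt m$ of the words $w_0,\ldots,w_{m-1}$. Among those words, the proportion whose next word begins with $y$ is within $m^{-1/8}$ of $[y]\Pre\psi(x)$. The \emph{suffix test} is its mirror image.

\begin{algorithm}[H]
\caption{Inference from a Single Sequence}\label{alg}
\begin{algorithmic}[1]
\Procedure{Learn}{$V,L,\theta_m$}
\State compute $p_\psi(\theta_m)$ for all $\psi\in\cS_N$, and let $p^*$ be the largest value
\State $\mathcal A\gets\{\psi\in\cS_N: p_\psi(\theta_m)\ge e^{-m^2}p^*\text{ and $\psi$ passes both tests}\}$
\State $\mathcal L\gets$ the empty list
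\For{$\psi\in\mathcal A$, in order of increasing number of productions}
\If{$\psi$ is at distance more than $1/m$ from every entry of $\mathcal L$}
\State append $\psi$ to $\mathcal L$
\EndIf
\EndFor
\State \textbf{return} $\mathcal L$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Each $[w_{j+1}]\psi(w_j)$ is computed by dynamic programming over pairs of prefixes, so derivations are never enumerated. One likelihood takes $O(LN^2)$ arithmetic operations on numbers with $O(N\log N)$ bits. As $|\cS_N|\le(N+1)^D$, the running time is $N^{D+O(1)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All statements below hold almost surely on survival, for large $m$.

\emph{Part (a).} At the successive times when $x$ is a prefix of $w_j$, the first $|x|$ letters of $w_{j+1}$ are independent and identically distributed. The two tests involve $m^{O(1)}$ choices of $x$, $y$ and sample size. For each, a deviation of $m^{-1/8}/2$ has probability at most $2\exp(-m^{1/4}/2)$. Rounding changes the tested probabilities by $O((\log m)/N)$. So the rounded system $\tilde\ph$ passes both tests. By \eqref{eq:round} and Theorem~\ref{thm:lik}(i), it belongs to $\mathcal A$.

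Since $p^*\ge e^{-2D}p_\ph(\theta_m)$, Theorem~\ref{thm:lik}(ii) applies to every member of $\mathcal A$. Thus $\mathcal A$ splits into clusters of radius $\lambda^{-\gamma m}$ around the points of the finite set $\cK$. From each nonempty cluster, the algorithm lists exactly one member, and this member has the fewest productions in the cluster. Hence $|\mathcal L|\le|\cK|$. The cluster of $\ph$ contains $\tilde\ph$, so its listed member has at most $|P|$ productions. Being close to $\ph$, it has every production of $P$. Its set of productions is therefore $P$.

\emph{Part (b).} As $\cK$ is finite, it suffices to treat a system $\psi\in\cK$ whose cluster is nonempty for infinitely many $m$, and to show that it is equivalent to $\ph$.

Call a word \emph{recurrent} if it is a prefix of infinitely many $w_j$. Once $|w_j|\ge r$, the prefixes of length $r$ form a finite Markov chain. So a recurrent word $x$ begins a positive proportion of the $w_j$, and the first $|x|$ letters of any word derived from $x$ are again recurrent. The prefix test then shows that the first $|x|$ letters of $\psi(x)$ and of $\ph(x)$ have the same law. Consequently,
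\begin{equation}\label{eq:ends}
\Pre\psi(y)=\Pre\ph(y)
\end{equation}
for every infinite word $y$ whose prefixes are all recurrent. The mirror statements hold for suffixes.

By Lemma~\ref{lm:inter}, choose $k$ such that each core letter derives in $k$ steps all words of a family $(sxuv_is')_{x\in\cM,\,i}$, and all words of a mirror family $(\bar sv'_i\bar ux\bar s')_{x\in\cM,\,i}$. Choose $j_0$ such that the first letter of $w_{j_0}$ is recurrent and its last letter is recurrent as a suffix. Let $z$ be any word derivable from $w_{j_0}$. Then $z$ has the same two properties, and it begins and ends with core letters.

The words $w$ with $z\Rightarrow^kw$ form an interchangeable family, since the axiom is a core letter. By Theorem~\ref{thm:finite}, on generic matrices of large prime size,
\begin{equation}\label{eq:whole}
\psi(w)=\alpha\ph(w)\beta\qquad\text{whenever }z\Rightarrow^kw .
\end{equation}
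We claim that $\alpha$ is scalar. Let $c$ be the first letter of $z$, with its family $(sxuv_is')$. Varying only $x$ in \eqref{eq:whole} gives
\[
\psi(sx)=\alpha\ph(sx)\beta_1\qquad(x\in\cM)
\]
for one invertible matrix $\beta_1$.

Each recurrent word has a recurrent extension by one letter. So $c$ begins an infinite word $cy_0$ whose prefixes are all recurrent. Fix an infinite word $y$ derived from $y_0$ in $k$ steps. Then \eqref{eq:ends} applies to each word $sxuv_is'y$. Subtracting the cases $i=0$ and $i=1$ gives
\[
\psi(sxu)\,T'_\psi=\ph(sxu)\,T'_\ph,\qquad T'_\chi=\Pre\chi(v_0s'y)-\Pre\chi(v_1s'y).
\]
By memory $T'_\ph\neq0$, and hence $T'_\psi\ne0$. So $\psi(sx)=\ph(sx)\beta_0$ for all $x\in\cM$, with one invertible $\beta_0$. Comparing the two expressions for $\psi(sx)$, we find
\[
\bigl(\ph(s)^{-1}\alpha\ph(s)\bigr)\ph(x)=\ph(x)\,\beta_0\beta_1^{-1}\qquad(x\in\cM).
\]
By Lemma~\ref{lm:marker}, $\alpha$ is scalar. The mirror argument shows that $\beta$ is scalar.

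Now \eqref{eq:whole} and Lemma~\ref{lm:generic} show that $\psi(w)$ is a real multiple of $\ph(w)$. Both have coefficient sum $1$, so they are equal. This holds for every word $w$ derivable from $w_{j_0+k}$, which proves equivalence.

\emph{Part (c).} For a set of productions $P'$, let $\cS(P')$ be the closed face of $\cS$ that uses only productions of $P'$. Put $d=\dim\cS(P)=|P|-|V|$. For each nonempty face with $|P'|\le|P|$, take the points where the derivative of $F$ along the face is not injective. The rank there is less than $d$. So the union $\mathcal B$ of their images under $F$ is semialgebraic of dimension less than $d$.

The growing systems with memory and with production set exactly $P$ form an open subset $\Omega$ of $\cS(P)$. By Theorem~\ref{thm:finite} and \eqref{eq:fibre}, $F$ is finite-to-one on $\Omega$. If the semialgebraic set $F^{-1}(\mathcal B)$ met $\Omega$ in positive measure, it would contain a ball in $\Omega$. The image of that ball would have dimension $d$, which is impossible. So $F(\ph)\notin\mathcal B$ for almost every $\ph\in\Omega$.

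Fix such a $\ph$. On each face with $|P'|\le|P|$, the derivative of $F$ is injective at every point $\chi$ of $\cK\cap\cS(P')$. Hence $\|\psi-\chi\|=O(\|F(\psi)-F(\ph)\|)$ for $\psi$ in that face near $\chi$. Also, a closed face that comes close enough to a point of $\cK$ contains it. By Theorem~\ref{thm:lik}(ii), every entry with at most $|P|$ productions is therefore within $O(m^C\lambda^{-m/2})$ of the centre of its cluster. This includes the entry near $G$ and the first entry. Increasing $C$ completes the proof.
\end{proof}

\begin{cor}
Let $|V|\ge2$ and let the axiom be one letter. For almost every $G\in\cS$, almost surely for all large $m$, Algorithm~\ref{alg} returns a single system, and it is within $N^{-1/2}(\log N)^{O(1)}$ of $G$.
\end{cor}

\begin{proof}
Almost every $G$ uses all $D$ productions, so it is primitive. Any two letters then form an interchangeable pair, so almost every $G$ has memory. If $\psi$ is equivalent to $\ph$ and $a$ is a letter, then $\psi(a)^t=\ph(a)^t$ for two consecutive values of $t$. Hence $\psi=\ph$, and Theorem~\ref{thm:main} applies.
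\end{proof}

\begin{cor}
For fixed $V$ and $L$, the conclusions (a) and (b) of Theorem~\ref{thm:main} can be achieved in time $O(N)$, with a smaller $\gamma>0$.
\end{cor}

\begin{proof}
Let Algorithm~\ref{alg} take time $O(N^b)$. Run it on the longest initial part of $\theta_m$ of size at most $N^{1/b}$. On survival $N$ grows exponentially in $m$, while $\theta_j$ has size $O(L^j)$. So this part eventually contains at least a fixed positive fraction of the $m$ steps.
\end{proof}

\section{Conclusion}

For growing, non-erasing S0L-systems with memory, both questions have positive answers.
\begin{enumerate}
\item One sequence determines the system up to a list of bounded size. If the axiom is a core letter and the core stays at both ends of the string, it determines the system up to equivalence.
\item Likelihood over successors of bounded length, combined with a check of the two ends, finds the productions exactly in polynomial time. For almost all probabilities, the error is the inverse square root of the number of core letters, up to logarithmic factors.
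\end{enumerate}
This gives a statistical basis for the learning method proposed in \cite{lm}, once its search space is restricted. The guarantees are asymptotic: we have not bounded the number of steps after which they begin to hold, and the exponent of the running time needed for the best rate depends on $V$ and $L$. Erasing productions remain open. So does a full description of what can be learned without memory, since that class contains both the deterministic systems and Lockhart's counterexamples.

\end{document}
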